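# How Many Bumps Can a Mixture Have? Sharp Counts by Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture with $J$ components is often read as having at most $J$ bumps. We determine how large its persistence diagram can really be. Call the ratio of the birth level of a feature to its death level its *prominence*. Fix $d$ and $r>1$. For von Mises mixtures on the $d$-dimensional torus and Gaussian mixtures on $\mathbb R^d$, we prove that the largest possible number of features of prominence above $r$ has exact order $J^d$, in each homological degree $0,\dots,d-1$. No condition is placed on the parameters of the mixture. In degree zero, the upper bound extends to all continuous log-concave components on $\mathbb R^d$. For Gaussian mixtures in the plane we also find the dependence on $r\ge2$. Up to a factor $J^{o(1)}$, the largest number of bumps is $J+J^2/r^3$, a law of Szemerédi–Trotter type.

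**keywords** : bump hunting, incidence geometry, mixture model, number of modes, persistent homology, von Mises distribution

## 1 Introduction

Persistent homology assigns to each bump of a density the level at which it appears and the level at which it merges into a higher bump. Bump hunting then keeps the features for which these levels are well separated (Fasy et al., 2014; Sommerfeld et al., 2017). For angular data, Yu (2023) proposed to compute the two levels from a fitted von Mises mixture. The algorithm replaces the sum of the $J$ components by their maximum, and each upper level set by a union of $J$ ellipsoids. It returns one birth–death pair per component, and homology of positive degree is left for future work. This raises the question of how much of the diagram of a mixture can lie outside those $J$ pairs, and how far from the diagonal.

It is well known that modes can outnumber components (Ray and Lindsay, 2005; Edelsbrunner et al., 2013). For Gaussian mixtures in dimension $d\ge2$, Améndola et al. (2020) constructed $\binom Jd+J$ modes and bounded the number of nondegenerate critical points by $2^{d+\binom J2}(5+3d)^J$. Nguyen (2026) improved this bound, which remains exponential in $J^2$. Finiteness of the number of modes was proved only recently (Améndola and Rodriguez, 2026; Okuno, 2026). The conjectured maximum $\binom{J+d-1}{d}$ fails at $d=2$, $J=3$, by an example of Kabata, Matsumoto and Okuno reported in Améndola and Rodriguez (2026). For log-concave components, two can already give infinitely many modes (Polyanskiy and Wu, 2020, Section 5.5).

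These counts include modes that are arbitrarily shallow. Counts that discard short bars have been developed by Cohen-Steiner et al. (2010) and Buhovsky et al. (2022). Their general bounds involve norms of derivatives, which diverge as the components of a mixture become concentrated. We know of no earlier published bound on the prominent features of a general mixture that is polynomial in $J$ and uniform in the parameters.

**Significance and Contribution** We prove the following results, with the dimension $d$ fixed.

1. For von Mises and Gaussian mixtures, and any fixed $r>1$, the largest number of features of prominence above $r$ has exact order $J^d$ in every degree below $d$ (Theorems 1 and 2). The conjectured order of growth is therefore correct for prominent modes, and it also governs loops and voids.
2. For the same mixtures, counting every feature whose lifetime exceeds $\delta\|f\|_\infty$ costs only a power of $\log(2J/\delta)$ (Theorem 3).
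3. In degree zero, the bound of order $J^d$ holds for continuous log-concave components and for strictly quasi-concave ones, such as multivariate $t$ densities (Theorem 4).
4. For Gaussian mixtures in the plane and all $r\ge2$, the largest number of bumps of prominence above $r$ is $J+J^2/r^3$, up to a factor $J^{o(1)}$ (Theorem 5). The rule of one bump per component thus becomes asymptotically correct, as a worst-case count, at prominence $J^{1/3+o(1)}$.

The proof of Theorem 1 repairs the max-mixture approximation. We replace the union of level sets by a union of intersections of level sets, taken at random heights. The change from a sum to a randomly perturbed maximum is the Gumbel-max identity (see Hazan and Jaakkola, 2012), which we use in the manner of Clarkson and Shor (1989). A logarithmic loss is avoided by sampling in layers, an idea related to the resampling of Chazelle and Friedman (1990). The lower bounds develop the device of Améndola et al. (2020) of placing thin Gaussians along hyperplanes.

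## 2 Definitions and Backgrounds

### 2.1 Mixtures

Embed $\mathbb T^d$ in $\mathbb R^{2d}$ by the coordinates $(\cos\theta_i,\sin\theta_i)$. Let $\mathcal Q$ be the space of polynomials of degree at most $D$ in these coordinates, where $D\ge1$. A *trigonometric mixture* with $J$ components is a function

$$f=\sum_{j=1}^J e^{q_j},\qquad q_j\in\mathcal Q. \tag{1}$$

Mixing proportions are absorbed into the $q_j$, and the total mass of $f$ plays no role. The multivariate von Mises density is proportional to

$$\exp\Big\{\sum_i\kappa_i\cos(\theta_i-\mu_i)-\frac12\sum_{i\ne l}\lambda_{il}\sin(\theta_i-\mu_i)\sin(\theta_l-\mu_l)\Big\},$$

so von Mises mixtures have $D=2$. A Gaussian mixture has the form (1) on $\mathbb R^d$, with strictly concave quadratics $q_j$. Components may be repeated. We write

$$F=\log f,\qquad w_j(x)=e^{q_j(x)}/f(x),\qquad [J]=\{1,\dots,J\}.$$

Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $D$.

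### 2.2 Persistent Homology and Prominence

We take homology over a fixed field, and filter by the sets $U_t=\{f\ge t\}$ for $t>0$. Each feature, or *bar*, has a birth level and a smaller death level. A bar that never dies is given death level $0$ and infinite prominence. Let $N_p(f,r)$ be the number of bars of degree $p$ with prominence greater than $r$, and let $N(f,r)=\sum_pN_p(f,r)$.

The stability theorem bounds the bottleneck distance between the diagrams of two continuous functions by their uniform distance (Chazal et al., 2016). It applies on $\mathbb T^d$, and on $\mathbb R^d$ to nonnegative functions vanishing at infinity. We use two consequences.

**(S1)** If $g-\log f$ takes values in an interval of length $\varepsilon$ on $\mathbb T^d$, then $N(f,e^\varepsilon)$ is at most the total number of bars of $g$, filtered over all real levels.

**(S2)** If the diagrams of $f_n$ converge to those of $f$, then $N_p(f,r)\le\liminf_n N_p(f_n,r)$.

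The Appendix shows that the diagrams of a Gaussian mixture are limits of diagrams of von Mises mixtures with the same $J$. By (S2), upper bounds pass from the torus to Gaussian mixtures, and lower bounds pass in the other direction.

A bar of degree zero belongs to a peak $x$. It dies when the component of $x$ reaches an elder peak, meaning a higher one, with ties broken in a fixed order. If the prominence exceeds $r$, the *basin* $V_x$ is the component of $\{f>f(x)/r\}$ containing $x$. It satisfies

$$f\le f(x)\ \text{ on }V_x,\qquad f=f(x)/r\ \text{ on }\partial V_x. \tag{2}$$

Distinct basins are disjoint. Indeed, if two of them met, the basin of the younger peak would contain the elder peak.

### 2.3 Tools from Geometry and Sampling

**(T1) Semialgebraic sets.** A subset of $\mathbb R^n$ defined by a Boolean formula in $m$ polynomial conditions of degree at most $\Delta$ has total Betti number at most $(Cm^2\Delta)^n$ (Gabrielov and Vorobjov, 2005). Any $J$ members of $\mathcal Q$ realise at most $CJ^d$ sign patterns on $\mathbb T^d$ (Basu et al., 2006). A semialgebraic family of sets has finite VC dimension, and its finite members have bounded size (van den Dries, 1998). A continuous semialgebraic function on a compact set is piecewise linear in some triangulation (Coste, 2000).

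**(T2) Nets.** Let $\Pi$ be a Poisson process of intensity $k\nu$, where $\nu$ has total mass $m$. Consider a family of sets of VC dimension at most $v$, and let $0<\theta\le m/2$ and $\tau\ge1$. If
$$k\theta\ge C_v\{\log(m/\theta)+\tau\},$$
then, with probability at least $1-e^{-\tau}$, $\Pi$ meets every member of measure at least $\theta$. This follows from the $\varepsilon$-net theorem (Blumer et al., 1989) by conditioning on $|\Pi|$. Our families are semialgebraic, so measurability causes no difficulty.

**(T3) Mecke's formula.** The expected sum of $h(a_1,\dots,a_b,\Pi)\ge0$ over tuples of distinct points of $\Pi$ equals the integral of $E\,h(a_1,\dots,a_b,\Pi\cup\{a_1,\dots,a_b\})$ against the product intensity (Last and Penrose, 2017).

We also need a form of Morse theory for piecewise smooth functions; compare Agrachev et al. (1997). Call $x$ *regular* for $g$ if there are finitely many smooth functions such that $g$ agrees with one of them at each point near $x$, and the convex hull of their gradients at $x$ misses $0$. The *local homology* of $g$ at $y$ is
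$$H^y=H_*\big(\{g\ge g(y)\},\ \{g\ge g(y)\}\setminus\{y\}\big).$$

**Lemma 1.** *Let $g:\mathbb T^d\to\mathbb R$ be Lipschitz, semialgebraic, and regular outside a finite set $Y$. Then $g$ has at most $\sum_{y\in Y}\dim H^y$ bars, and $\sum_{y\in Y}\chi(H^y)=0$.*

*Proof.* Near a regular point, some constant vector field $\xi$ satisfies $\langle\nabla g,\xi\rangle\ge1$ almost everywhere. A partition of unity gives a smooth field with this property on $\mathbb T^d\setminus Y$. Then $g$ grows at least at unit speed along almost every flow line, and by continuity along all of them.

Fix a level $t$ and put $Y_t=Y\cap\{g=t\}$. Multiply $\xi$ by a smooth nonnegative function that vanishes near $Y\setminus Y_t$ and is positive on $\{g=t\}\setminus Y_t$. Choose it so small near $Y_t$ that the flow on $\mathbb T^d\setminus Y_t$ is complete. This flow never decreases $g$, and its time-one map sends $\{g\ge t\}\setminus Y_t$ into $\{g>t\}$. The inclusion between these two sets is therefore a homotopy equivalence. By excision,
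$$H_*(\{g\ge t\},\{g>t\})\cong\bigoplus_{y\in Y_t}H^y.$$
Since $g$ is piecewise linear in some triangulation, the dimension of the left side is the number of bar endpoints at $t$. Its Euler characteristics sum over $t$ to $\chi(\mathbb T^d)=0$. □

Suppose that $\{g\ge g(y)\}$ is described near $y$ by a bounded number of polynomial conditions of degree at most $\Delta$. Applying (T1) to its intersections with a small ball and with the punctured ball gives

$$\dim H^y\le C\Delta^{C}. \tag{3}$$

## 3 Counting Persistent Features

Section 3.1 bounds an integral that counts critical points of the components over all vertical shifts. Section 3.2 turns this into the main upper bound, and Section 3.3 shows that its order is attained. The last two subsections treat short lifetimes and general unimodal components.

### 3.1 Critical Configurations

An *atom* is a pair $a=(j,\gamma)\in[J]\times(0,\infty)$. Its function is
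$$\psi_a=q_j-\log\gamma.$$
For nonempty $B\subset[J]$ and $\gamma\in(0,\infty)^B$, let $S(B,\gamma)$ be the set where the functions $\psi_{(j,\gamma_j)}$, $j\in B$, all agree. We call their common value the *height*. Let $Z(B,\gamma)$ consist of the points $y\in S(B,\gamma)$ at which the gradients $\nabla q_j(y)$, $j\in B$, are affinely independent and have $0$ in the relative interior of their convex hull.

By Sard's theorem, for almost every $\gamma$ the set $S(B,\gamma)$ is a compact submanifold of codimension $|B|-1$. In particular, it is empty when $|B|>d+1$. Every point of $Z(B,\gamma)$ is a critical point of the height on this submanifold.

Adding one linear function $\ell$ of the coordinates of $\mathbb R^{2d}$ to all the $q_j$ leaves $S(B,\gamma)$ unchanged, and for almost every $\ell$ it makes the height a Morse function there. By Fubini's theorem and (T1), an arbitrarily small $\ell$ ensures that

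$$|Z(B,\gamma)|\le C\quad\text{for all }B\text{ and almost every }\gamma. \tag{4}$$

Define
$$I(f)=\sum_{1\le|B|\le d+1}\ \int_{(0,\infty)^B}\#\{y\in Z(B,\gamma):\text{ the height at $y$ is at least }F(y)\}\,d\gamma .$$

**Lemma 2.** *If (4) holds, then $I(f)\le CJ^d$.*

*Proof.* Let $E_1,\dots,E_J$ be independent standard exponential variables, and put $\psi_j=q_j-\log E_j$. Let $W$ count the pairs $(B,y)$ such that $y\in Z(B,(E_j)_{j\in B})$ and every $\psi_j(y)$ with $j\notin B$ is strictly below the height.

Suppose that $y\in Z(B,\gamma)$ has height $\log t$. Then $\gamma_j=e^{q_j(y)}/t$ for $j\in B$, so the density of $(E_j)_{j\in B}$ at $\gamma$ is $\prod_{j\in B}\exp(-e^{q_j(y)}/t)$. The probability that all other functions lie below the height is the same product over $j\notin B$. Hence

$$EW=\sum_B\int\sum_{y\in Z(B,\gamma)}e^{-f(y)/t}\,d\gamma\ \ge\ e^{-1}I(f). \tag{5}$$

We show that $W\le CJ^d$ almost surely. By (4), the sets with $|B|\le d$ contribute at most $CJ^d$. To count those with $|B|=d+1$, put $M=\max_j\psi_j$. At most $d+1$ functions attain this maximum at any point. Let $Y$ be the set where the convex hull of their gradients contains $0$. By Carathéodory's theorem, each $y\in Y$ lies in $Z(B,(E_j)_{j\in B})$ for some set $B$ of maximising indices.

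Let $Y'$ be the set of points for which this holds with $|B|=d+1$. Such a point determines $B$, and $|Y\setminus Y'|\le CJ^d$. At $y\in Y'$, the origin is interior to the convex hull of the gradients, so $y$ is a strict local maximum of $-M$. The local homology of $-M$ there has Euler characteristic $1$. Lemma 1 and (3), applied to $-M$, give
$$|Y'|=-\sum_{y\in Y\setminus Y'}\chi(H^y)\le CJ^d.\qquad\square$$

### 3.2 The Upper Bound

**Theorem 1.** *Let $f$ be a trigonometric mixture on $\mathbb T^d$ or a Gaussian mixture on $\mathbb R^d$, with $J$ components. For $0<\varepsilon\le1$,*
$$N(f,e^\varepsilon)\le C\Big(\frac1\varepsilon\log\frac2\varepsilon\Big)^{d+1}J^d .$$

*Proof.* It suffices to treat the torus. Add a linear function with $|\ell|\le\varepsilon/4$ to every $q_j$ so that (4) holds, and keep the notation $f,F$ for the new mixture. We construct a function $g$ with $F\le g\le F+\varepsilon/2$ whose total number of bars obeys the stated bound. The theorem then follows from (S1).

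*Step 1: random layers.* Give $\Omega=[J]\times(0,1]$ the product $\nu$ of counting measure and Lebesgue measure. For $x\in\mathbb T^d$ and $\beta\ge0$, put
$$R(x,\beta)=\{a\in\Omega:\psi_a(x)>F(x)+\beta\}=\{(j,\gamma):\gamma<w_j(x)e^{-\beta}\}.$$
Since the $w_j(x)$ sum to one,

$$\nu(R(x,\beta))=e^{-\beta}\quad\text{for every }x. \tag{6}$$

Each $R(x,\beta)$ is the preimage of a half-space of $\mathcal Q$ under $a\mapsto\psi_a$. The differences of two such sets therefore form a family of VC dimension at most $C$.

Let $k=A\varepsilon^{-1}\log(2/\varepsilon)$, where $A$ is a large constant. For $s\ge1$, put $\beta_s=2^{-s}\varepsilon$, and let the *layers* $\Pi_s$ be independent Poisson processes on $\Omega$ of intensity $4^sk\nu$. Call a nonempty set $T\subset\Pi_s$ *admissible* if
$$\min_{a\in T}\psi_a\le F+\beta_s\quad\text{on all of }\mathbb T^d.$$
Let $g_s$ be the maximum of $\min_{a\in T}\psi_a$ over the admissible sets, with $g_s=-\infty$ if there are none. Thus $g_s\le F+\beta_s$. Say that layer $s$ *covers* $y$ if $g_s(y)>F(y)+\beta_{s+1}$. Adding atoms to a layer can only increase $g_s$, and so preserves coverage.

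*Step 2: the probability of coverage.* Fix $y$ and let $T=\Pi_s\cap R(y,\beta_{s+1})$. By (6), for every $z$ the set
$$R(y,\beta_{s+1})\setminus R(z,\beta_s) \tag{7}$$
has measure at least $e^{-\beta_{s+1}}-e^{-\beta_s}\ge\beta_s/4$. If $\Pi_s$ meets (7) for every $z$, then $T$ is admissible and layer $s$ covers $y$.

Apply (T2) inside $R(y,\beta_{s+1})$, whose mass lies in $[1/2,1]$, with $\theta=\beta_s/4$. We have $4^sk\theta=A2^{s-2}\log(2/\varepsilon)$. For large $A$ it follows that

$$P(\text{layer $s$ does not cover }y)\le\delta_s:=\exp(-2^s). \tag{8}$$

This estimate does not involve $J$. We also set $\delta_0=1$.

Now apply (T2) on all of $\Omega$ to the sets (7), with both $y$ and $z$ varying. The probability that layer $s$ covers the whole torus tends to one as $s\to\infty$. Almost surely there is a first such layer $s^*$. Define
$$g=\max_{s\le s^*}g_s .$$
This is a maximum of minima of finitely many polynomials, and $F<g\le F+\varepsilon/2$.

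*Step 3: local structure.* Let $s(y)$ be the first layer that covers $y$. For $s>s(y)$ we have, near $y$,
$$g_s\le F+\beta_{s(y)+1}<g_{s(y)}.$$
So near $y$ the function $g$ involves only the layers $1,\dots,s(y)$. Call an atom of these layers *active* at $y$ if $\psi_a(y)=g(y)$. By continuity, $g$ agrees at each point near $y$ with the function of an active atom. Likewise, $\{g\ge g(y)\}$ is locally a Boolean combination of the sets $\{\psi_a\ge g(y)\}$ with $a$ active.

Almost surely, at every point the active atoms have distinct indices $j$, and there are at most $d+1$ of them. Let $Y$ be the set of points where $0$ lies in the convex hull of the active gradients. Then $g$ is regular outside $Y$, and $\dim H^y\le C$ by (3).

*Step 4: the size of $Y$.* Let $y\in Y$ and $s=s(y)$. By Carathéodory's theorem, there are atoms $(j,\gamma_j)$, $j\in B$, in the first $s$ layers with $y\in Z(B,\gamma)$. Their height at $y$ is $g(y)\ge F(y)$. Moreover, if $s>1$, then layer $s-1$ does not cover $y$.

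We count such configurations by (T3). The first $s$ layers have total intensity at most $2\cdot4^sk\nu$. Once the atoms are fixed, the points of $Z(B,\gamma)$ are deterministic. Inserting these atoms cannot destroy coverage, so (8) still bounds the probability that layer $s-1$ fails at any one of these points. Therefore
$$E|Y|\le\sum_{s\ge1}(2\cdot4^sk)^{d+1}\,\delta_{s-1}\,I(f)\le Ck^{d+1}J^d,$$
where we used Lemma 2. Choose a realisation with $|Y|\le E|Y|$. By Lemma 1, $g$ has at most $Ck^{d+1}J^d$ bars. □

### 3.3 The Lower Bound

For a list of hyperplanes in $\mathbb R^d$, with repetitions allowed, let $\operatorname{mult}(x)$ be the number of them that contain $x$.

**Lemma 3.** *Consider a list of at most $J$ hyperplanes, and let $r>1$. Suppose that, for an integer $b\ge0$, the set $\{\operatorname{mult}>b\}$ lies in a finite union of $p$-dimensional flats. Let $G$ be a compact polyhedron on which $\operatorname{mult}\ge m$, where $m>2r(b+1)$. Then some Gaussian mixture with $J$ components has $N_p(f,r)\ge\dim H_p(G)$.*

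*Proof.* Denote the hyperplanes by $L_i$. Choose $\lambda>0$ with $e^{-\lambda|x|^2}\ge1/2$ on $G$, and put
$$f_\sigma(x)=e^{-\lambda|x|^2}\sum_i\exp\{-\operatorname{dist}(x,L_i)^2/\sigma^2\}.$$
This is a Gaussian mixture, and splitting one term makes the number of components exactly $J$. It satisfies $G\subset U_{m/2}$.

Let $P$ be the intersection of the given flats with a cube that contains $U_1$ for every $\sigma$. Then $G\subset P$. As $\sigma\downarrow0$, the compact sets $U_{b+1}$ decrease to a subset of $P$. For small $\sigma$ they lie in a neighbourhood that retracts onto $P$. The map $H_p(G)\to H_p(P)$ then factors through
$$H_p(U_{m/2})\to H_p(U_{b+1}).$$
The first map is injective, because $\dim P\le p$. So at least $\dim H_p(G)$ bars have birth at least $m/2$ and death at most $b+1$. Their prominence exceeds $r$. □

**Theorem 2.** *Let $0\le p\le d-1$ and $r>1$. There is $c=c(d,r)>0$ such that, for all sufficiently large $J$, some Gaussian mixture and some von Mises mixture with $J$ components satisfy $N_p(f,r)\ge cJ^d$.*

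*Proof.* Put $b=\binom dp(d-p-1)$ and fix an integer $m>2r(b+1)$. For each coordinate subspace $S$ of dimension $p$, list the $m$ vectors $(1,i,\dots,i^{d-p-1})$, $1\le i\le m$, in the coordinates of $S^\perp$. Any $d-p$ of them are linearly independent. For each listed vector $v$, take all hyperplanes $\{v\cdot x=z\}$, $z\in\mathbb Z$, that meet $[0,n]^d$. This gives at most $C(d,r)\,n$ hyperplanes.

If $\operatorname{mult}(x)>b$, then some $S$ supplies at least $d-p$ hyperplanes through $x$. Thus $x$ lies in one of finitely many $p$-dimensional flats. On the $p$-skeleton $G$ of the unit cubical grid in $[0,n]^d$, we have $\operatorname{mult}\ge m$.

The grid has at least $n^d$ faces of dimension $p+1$ parallel to the first $p+1$ axes. Their boundaries are linearly independent, so $\dim H_p(G)\ge n^d$. Apply Lemma 3 with $n=\lfloor J/C(d,r)\rfloor$. The Appendix gives the von Mises case. □

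For comparison, the maximum of $J$ Gaussian components has at most $\binom J{p+1}$ bars of degree $p$. Indeed, each bar is born with a $p$-simplex in the nerve of $J$ ellipsoids. In every degree $p<d-1$, the sum can thus have more prominent features than the maximum by a power of $J$.

### 3.4 Short Lifetimes

Confidence bands shrink with the sample size, so very short bars are also of interest. When lifetimes are measured against the maximum of $f$, a direct approximation gives a logarithmic dependence on the threshold.

**Theorem 3.** *Let $f$ be as in Theorem 1 and let $0<\delta\le1/2$. The number of bars, in all degrees, with $\mathrm{birth}-\mathrm{death}>\delta\|f\|_\infty$ is at most $CJ^d\{\log(2J/\delta)\}^{C}$.*

*Proof.* This count has the same semicontinuity as in (S2), so we work on the torus. Assume $\|f\|_\infty=1$, which gives $q_j\le0$. Put $L=\log(8J/\delta)$. By Sard's theorem, choose $L_j\in[L,L+1]$ so that the hypersurfaces $\{q_j+L_j=0\}$ are smooth and meet transversally.

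Let $P$ be a Taylor polynomial of $e^u-1$ at zero, of degree at most $CL$, with error at most $1$ on $[0,L+1]$. Define
$$g=\ell+\sum_je^{-L_j}P\big((q_j+L_j)_+\big),$$
where $\ell$ is linear and $|\ell|\le\delta/4$. Each summand is within $2e^{-L}$ of $e^{q_j}$, so $\|f-g\|_\infty\le\delta/2$.

The signs of the $q_j+L_j$ divide the torus into at most $CJ^d$ strata. Each stratum is open in a compact manifold cut out by at most $d$ of the equations, and $g$ agrees on it with a polynomial of degree at most $CL$. For generic $\ell$, each such polynomial is Morse on the corresponding manifold. By (T1), it has at most $CL^C$ critical points there. Let $Y$ collect the critical points on all strata.

A point outside $Y$ is regular. Indeed, the adjacent polynomial pieces agree on its stratum, and so share a positive derivative in some tangent direction. At most $2^d$ pieces meet at any point, so (3) gives $\dim H^y\le CL^C$. Lemma 1 and stability finish the proof. □

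### 3.5 General Unimodal Components

A function $q$ is *strictly quasi-concave* if $q(z)>\min\{q(x),q(y)\}$ whenever $z$ is interior to a segment $[x,y]$ with $x\ne y$. For such components the VC dimension need not be bounded. In degree zero we replace (T2) by Helly's theorem, as in the sampling argument of Clarkson (1995).

**Theorem 4.** *Let $f=\sum_{j\le J}e^{q_j}$ on $\mathbb R^d$, where each $q_j:\mathbb R^d\to\mathbb R$ is continuous, strictly quasi-concave and tends to $-\infty$ at infinity. For $0<\varepsilon\le1$,*
$$N_0(f,e^\varepsilon)\le C_d\Big(\frac1\varepsilon\log\frac2\varepsilon\Big)^{d+1}J^d.$$
*The same bound holds for every mixture of $J$ continuous log-concave densities.*

*Proof.* The second assertion follows from the first and (S2): convolve each component with a narrow Gaussian and multiply it by $e^{-\lambda|x|^2}$ with $\lambda$ small.

For a finite nonempty set $T$ of atoms, $\min_{a\in T}\psi_a$ has a unique maximiser $y(T)$. Denote the maximum by $h(T)$. Call $T$ a *basis* if every nonempty proper subset has a larger value of $h$. By Helly's theorem, each $T$ contains a basis of size at most $d+1$ with the same $h$, and hence with the same maximiser.

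All functions in a basis equal $h(T)$ at $y(T)$. Otherwise one could be removed, since a local maximum of a strictly quasi-concave function is global. In particular, the indices in a basis are distinct. Redefine $Z(B,\gamma)$ to be $\{y(T)\}$ if $T=\{(j,\gamma_j):j\in B\}$ is a basis, and to be empty otherwise. With $I(f)$ and $W$ defined as before, (5) holds unchanged.

We claim that the sets $B$ of size $d+1$ counted by $W$, viewed as $d$-simplices, have linearly independent boundaries. Suppose that a nontrivial combination of them is a cycle. Choose $B_0$ in its support with the smallest height $t$. The cycle lies in the nerve of the convex sets $\{\psi_j\ge t\}$, $j\in[J]$. The sets indexed by $B_0$ meet in a single point, which belongs to no other set. Thus $B_0$ is a maximal face, and the cycle is not a boundary. This is impossible, because a nerve of convex sets in $\mathbb R^d$ has no homology in degree $d$ (Wegner, 1975). There are therefore at most $\binom Jd$ such sets $B$, and $I(f)\le CJ^d$.

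Let $\Pi$ be a Poisson process on $\Omega$ of intensity $k\nu$, with $k=A\varepsilon^{-1}\log(2/\varepsilon)$. Fix a basin $V_x$ for $r=e^\varepsilon$, and put $T=\Pi\cap R(x,0)$. Suppose that $T\neq\emptyset$ and $y(T)\notin V_x$. Let $z$ be the first point of $\partial V_x$ on the segment from $x$ to $y(T)$. This point is determined by a basis in $T$.

Every function in $T$ exceeds $F(x)=F(z)+\varepsilon$ at both ends of the segment, and hence at $z$. So $\Pi$ misses $R(x,0)\setminus R(z,\varepsilon)$, which has measure at least $\varepsilon/2$ by (6). Applying (T3) to the possible bases gives
$$P\big(T=\emptyset\ \text{ or }\ y(T)\notin V_x\big)\le e^{-k}+\sum_{b=1}^{d+1}k^be^{-k\varepsilon/2}\le\frac12$$
for large $A$.

With probability at least $1/2$, then, $\Pi$ contains a basis whose maximiser $y$ lies in $V_x$ and whose height is at least $F(x)\ge F(y)$. Disjoint basins give different bases. By (T3), $N_0(f,e^\varepsilon)/2\le k^{d+1}I(f)$. □

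## 4 Very Prominent Bumps in the Plane

We now let the prominence grow with $J$. Let $\mathcal N(J,r)$ be the maximum of $N_0(f,r)$ over Gaussian mixtures on $\mathbb R^2$ with $J$ components. Szemerédi and Trotter (1983) proved that at most $C(J^2/r^3+J/r)$ points can each lie on $r\ge2$ of $J$ given lines. We show that, up to a factor $J^{o(1)}$, the same expression bounds the bumps whose basins contain no component mean.

The argument adapts the cell method of Clarkson et al. (1990), in the shallow form of Agarwal et al. (1999). We use the following result of Halperin and Sharir (1994) and Sharir (1994), combined with planar vertical decomposition.

**(T4) Envelopes.** Given $n$ bivariate quadratics in general position and $\eta>0$, the plane can be covered by at most $C_\eta n^{2+\eta}$ semialgebraic cells of bounded description complexity, on each of which one fixed quadratic attains the maximum.

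**Theorem 5.** *For all $J\ge1$, $r\ge2$ and $\eta>0$,*
$$\max\Big\{J,\ c\,\frac{J^2}{r^3}\Big\}\ \le\ \mathcal N(J,r)\ \le\ J+C_\eta J^\eta\Big(\frac{J^2}{r^3}+\frac Jr\Big).$$
*The lower bound also holds for von Mises mixtures on $\mathbb T^2$.*

*Proof. Lower bound.* Widely separated components give $J$ bumps. Put $m=\lfloor4r\rfloor+1$. If $J<2m^2$, then $J^2/r^3\le CJ$ and there is nothing more to prove. Otherwise let $n=\lfloor J/(2m^2)\rfloor$, and take the lines $x_2=ux_1+v$ with integers $1\le u\le m$ and $-mn<v\le mn$. There are at most $J$ of them. Each point of $G=\{1,\dots,n\}\times\{1,\dots,mn\}$ lies on $m$ lines. Lemma 3 with $p=0$ and $b=1$ gives $mn^2\ge cJ^2/r^3$ bumps. The Appendix transfers both examples to the torus.

*Upper bound.* By (S2), we may assume that the $q_j$ are in general position. Put $L=4\log_2(8J)$, and let $C_1$ be a large constant. If $r<80C_1L^3$, Theorem 1 gives $N_0(f,r)\le CJ^2\le CL^9J^2/r^3$, which is enough. Assume from now on that $r\ge80C_1L^3$.

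At most $J$ basins contain the mean of a component. Call the peaks of the other basins *ghosts*.

*Step 1: two ghosts share few components.* For a ghost $x$ and any $z\notin V_x$,

$$\sum_{j:\ q_j(z)\ge q_j(x)}w_j(x)\le\frac1r. \tag{9}$$

To see this, let $z'$ be a point of $\partial V_x$ on the segment $[x,z]$. By concavity, each index in the sum has $q_j(z')\ge q_j(x)$, while $f(z')=f(x)/r$ by (2). Taking $z$ to be the mean of the $j$th component shows that $w_j(x)\le1/r$ for every $j$.

The weights below $1/(2J)$ have sum less than $1/2$. Sort the others into the intervals $[1/k,2/k)$, where $k<4J$ is a power of two. One interval carries weight at least $2/L$. For that $k$, the set $A_x=\{j:w_j(x)\ge1/k\}$ satisfies
$$k/L\le|A_x|\le k,\qquad k\ge r.$$
There are fewer than $L$ possible values of $k$. Fix one of them, and consider only the ghosts assigned to it. For two such ghosts, each index $j$ satisfies $q_j(y)\ge q_j(x)$ or the reverse inequality. Applying (9) at both ghosts gives

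$$|A_x\cap A_y|\le2k/r. \tag{10}$$

*Step 2: few components support few ghosts.* Put $K=kr/(8L^2)$. We claim that a set of $u<K$ indices contains $A_x$ for at most $2Lu/k$ ghosts.

Otherwise, choose $n=\lfloor2Lu/k\rfloor+1$ such ghosts. Then $n\le r/(2L)$. By (10), their sets have a union of size at least
$$\frac{nk}L-\frac{n^2k}r\ge\frac{nk}{2L}>u,$$
which is a contradiction. If $K>J$, the claim bounds the number of ghosts by $2LJ/r$. In every case, a set of fewer than $K$ indices contains $A_x$ for at most $r$ ghosts.

*Step 3: division into cells.* Suppose that $K\le J$. Form $\mathcal S\subset[J]$ by keeping each index independently with probability
$$\rho=\frac{C_1L}{K}=\frac{8C_1L^3}{kr}\le\frac1{10k}.$$
Apply (T4) to $\{q_i:i\in\mathcal S\}$. For a cell $\Delta$ on which $q_i$ is maximal, put
$$\mathcal C(\Delta)=\{j\in[J]:q_j(z)>q_i(z)\text{ for some }z\in\Delta\}.$$
This set is disjoint from $\mathcal S$. As $\Delta$ ranges over all sets of the bounded complexity in (T4), and $q_i$ over all quadratics, sets of this form make up a family of bounded VC dimension. There are thus at most $(2J)^C$ of them. With probability at least $1-(2J)^Ce^{-\rho K}\ge0.9$, every cell has $|\mathcal C(\Delta)|<K$.

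Each $A_x$ meets $\mathcal S$ with probability at most $\rho k\le0.1$. So, with probability at least $0.8$, at least half of the ghosts have $A_x\cap\mathcal S=\emptyset$. Also, $1\le|\mathcal S|\le10\rho J$ with probability at least $0.8$. Fix a sample with all three properties.

Let $x\in\Delta$ be a ghost with $A_x\cap\mathcal S=\emptyset$, and let $q_i$ be the maximal sampled function on $\Delta$. Every $j\in A_x$ has $w_j(x)\ge1/k>w_i(x)$, so $A_x\subset\mathcal C(\Delta)$. By Step 2, each cell contains at most $r$ such ghosts. Since $k\ge r$, the number of ghosts assigned to $k$ is at most
$$2r\,C_\eta(10\rho J)^{2+\eta}\le C_\eta'\,L^6J^{2+\eta}/r^3 .$$
Sum over $k$, and absorb the powers of $L$ by starting with a smaller $\eta$. □

For fixed $\eta>0$, Theorem 5 gives $\mathcal N(J,r)=(1+o(1))J$ when $r\ge J^{1/3+\eta}$. In contrast, $\mathcal N(J,r)/J\to\infty$ when $r=o(J^{1/3})$. The lower bound also limits every method that reports one bar per component.

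**Corollary 1.** *For all large $J$, there is a von Mises mixture $f$ on $\mathbb T^2$ with $J$ components such that every diagram with at most $J$ points is at bottleneck distance at least $\frac16\log J-C$ from the degree-zero diagram of $\log f$.*

*Proof.* Take $r=c'J^{1/3}$ with $c'$ small. Theorem 5 gives more than $J$ bars of $\log f$ longer than $\log r$. One of them must be matched to the diagonal. □

Since $0\le F-\max_jq_j\le\log J$, the diagram of the max-mixture is always within $\log J$ of that of $\log f$. Corollary 1 shows that this order of error cannot be avoided with $J$ points.

## 5 Conclusion and Discussions

Firstly, the prominent part of the diagram of a von Mises or Gaussian mixture has at most $CJ^d$ points, for fixed dimension and prominence. This order is attained in each degree below $d$. The bound requires no separation of the components and no Morse assumption on the density, so it applies to every fitted mixture, however it was estimated.

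Secondly, the additional bumps need not be shallow. In the plane they can outnumber the components up to prominence of order $J^{1/3}$. These are worst-case statements, and they do not say that a typical fit has additional bumps. The function $g$ in Theorem 1 shows that intersections of level sets are enough to recover the missing features. Our proof establishes its existence but does not give an efficient algorithm.

Thirdly, several questions remain open. We have not obtained a polynomial bound on the number of all modes, without a threshold. We do not know whether the factor $J^\eta$ in Theorem 5 is needed. The upper bound in that theorem uses concavity in (9), so it is not proved for von Mises components. The sharp dependence on $r$ in dimensions $d\ge3$ is also not determined here.

## Appendix

We show that the diagrams of a Gaussian mixture are limits of diagrams of von Mises mixtures. This is a uniform version of the usual high-concentration approximation. Let
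$$f(x)=\sum_jc_j\exp\{-\tfrac12(x-\mu_j)^\top A_j(x-\mu_j)\},$$
with $c_j>0$ and $A_j$ positive definite. Writing $s_i=\sin u_i$, define
$$Q_j(u)=s^\top A_js+\sum_i(A_j)_{ii}(1-\cos u_i)^2=2\sum_i(A_j)_{ii}(1-\cos u_i)+\sum_{i\ne l}(A_j)_{il}s_is_l .$$
By the second expression,
$$f_h(\theta)=\sum_jc_j\exp\{-Q_j(\theta-h\mu_j)/(2h^2)\}$$
is a positive multiple of a von Mises mixture with $J$ components.

By the first expression, $Q_j(u)$ is at least a positive multiple of $|u|^2$ on $[-\pi,\pi]^d$, and $Q_j(hx)/h^2\to x^\top A_jx$ locally uniformly as $h\to0$. Hence
$$\sup_{\theta\in[-\pi,\pi]^d}|f_h(\theta)-f(\theta/h)|\to0 .$$

Fix $\delta>0$. For small $h$, the function $(f(\theta/h)-\delta)_+$ is supported in the interior of the cube, and so defines a continuous function on $\mathbb T^d$. Its filtration at positive levels is homeomorphic to that of $(f-\delta)_+$ on $\mathbb R^d$. Two applications of stability bound the distance between the diagrams of $f_h$ and $f$, in every degree, by $2\delta+o(1)$. Since $\delta$ is arbitrary, the diagrams converge.

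## References

Agarwal, P. K., Efrat, A., and Sharir, M. (1999), "Vertical decomposition of shallow levels in 3-dimensional arrangements and its applications," *SIAM Journal on Computing*, 29, 912–953.

Agrachev, A. A., Pallaschke, D., and Scholtes, S. (1997), "On Morse theory for piecewise smooth functions," *Journal of Dynamical and Control Systems*, 3, 449–469.

Améndola, C., Engström, A., and Haase, C. (2020), "Maximum number of modes of Gaussian mixtures," *Information and Inference*, 9, 587–600.

Améndola, C. and Rodriguez, J. I. (2026), "A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite," *arXiv:2608.28558*.

Basu, S., Pollack, R., and Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, Springer, 2nd ed.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989), "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, 36, 929–965.

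Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E., and Stojisavljević, V. (2022), "Coarse nodal count and topological persistence," *arXiv:2206.06347*.

Chazal, F., de Silva, V., Glisse, M., and Oudot, S. (2016), *The Structure and Stability of Persistence Modules*, Springer.

Chazelle, B. and Friedman, J. (1990), "A deterministic view of random sampling and its use in geometry," *Combinatorica*, 10, 229–249.

Clarkson, K. L. (1995), "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, 42, 488–499.

Clarkson, K. L., Edelsbrunner, H., Guibas, L. J., Sharir, M., and Welzl, E. (1990), "Combinatorial complexity bounds for arrangements of curves and spheres," *Discrete & Computational Geometry*, 5, 99–160.

Clarkson, K. L. and Shor, P. W. (1989), "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, 4, 387–421.

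Cohen-Steiner, D., Edelsbrunner, H., Harer, J., and Mileyko, Y. (2010), "Lipschitz functions have $L_p$-stable persistence," *Foundations of Computational Mathematics*, 10, 127–139.

Coste, M. (2000), *An Introduction to O-minimal Geometry*, Istituti Editoriali e Poligrafici Internazionali.

Edelsbrunner, H., Fasy, B. T., and Rote, G. (2013), "Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions," *Discrete & Computational Geometry*, 49, 797–822.

Fasy, B. T., Lecci, F., Rinaldo, A., Wasserman, L., Balakrishnan, S., and Singh, A. (2014), "Confidence sets for persistence diagrams," *The Annals of Statistics*, 42, 2301–2339.

Gabrielov, A. and Vorobjov, N. (2005), "Betti numbers of semialgebraic sets defined by quantifier-free formulae," *Discrete & Computational Geometry*, 33, 395–401.

Halperin, D. and Sharir, M. (1994), "New bounds for lower envelopes in three dimensions, with applications to visibility in terrains," *Discrete & Computational Geometry*, 12, 313–326.

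Hazan, T. and Jaakkola, T. (2012), "On the partition function and random maximum a-posteriori perturbations," in *Proceedings of the 29th International Conference on Machine Learning*.

Last, G. and Penrose, M. (2017), *Lectures on the Poisson Process*, Cambridge University Press.

Nguyen, H. D. (2026), "Bounds on the number of modes of a Gaussian mixture density," *arXiv:2605.15531*.

Okuno, A. (2026), "Unconditional finiteness of the number of critical points of Gaussian mixture densities," *arXiv:2608.30334*.

Polyanskiy, Y. and Wu, Y. (2020), "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," *arXiv:2008.08244*.

Ray, S. and Lindsay, B. G. (2005), "The topography of multivariate normal mixtures," *The Annals of Statistics*, 33, 2042–2065.

Sharir, M. (1994), "Almost tight upper bounds for lower envelopes in higher dimensions," *Discrete & Computational Geometry*, 12, 327–345.

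Sommerfeld, M., Heo, G., Kim, P., Rush, S. T., and Marron, J. S. (2017), "Bump hunting by topological data analysis," *Stat*, 6, 462–471.

Szemerédi, E. and Trotter, W. T. (1983), "Extremal problems in discrete geometry," *Combinatorica*, 3, 381–392.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

Wegner, G. (1975), "$d$-collapsing and nerves of families of convex sets," *Archiv der Mathematik*, 26, 317–321.

Yu, C. (2023), *Bump Hunting on the Torus by Persistent Homology*, Master's thesis, Seoul National University.
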